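# AUDITING ADAPTIVE TOOL USE WITHOUT FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A diagnostic agent picks each query after reading the last reply, so its runs rarely appear in a log of scripted sessions. We show that such a log can still determine how every agent would perform. Consider tasks with at most $n$ hidden hypotheses, $m$ repeatable unit-cost tools with memoryless noise, and a budget of $k$ queries. We prove that feedback increases the advantage in distinguishing two mixtures of these hypotheses by a factor of at most $n^{\lceil\log_2k\rceil}$, at the same budget and for every finite menu and response alphabet. Earlier bounds were exponential in $\min\{n,k\}$. At a further quasi-polynomial loss, the pre-committed queries need only $(1+o(1))\log_2n$ distinct tools. Consequently, for bounded utilities and fixed response and action sets, one feedback-free log of $m^{(1+o(1))\log_2n}(nk)^{O(\log n)}\widetilde O(\varepsilon^{-2})$ episodes estimates the value of every adaptive policy, and the adaptive information value, to within $\varepsilon$. The prior, channels, and utility are unknown, and the hypothesis is never shown. No separation is assumed, and computation is unrestricted. The exponent of $m$ is optimal to leading order among all logs planned in advance, while logs of uniformly random queries can require exponentially many episodes. Finally, fast matrix multiplication yields three-query tasks on which feedback gains a factor above $n^{1.26}$. Whether the worst-case factor is polynomial remains open.

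## 1 INTRODUCTION

An interactive benchmark is meant to reward agents that let each response guide the next query. Anonymous (2027) measures this opportunity by the *adaptive information value* $G_{\mathrm{info}}$, the difference between the best adaptive and the best pre-committed expected utility. That audit starts from a full specification of the hypotheses, prior, response channels, and utility, and the paper lists this requirement among its limitations. An evaluator is more likely to be able to run scripts and record what happens. Can sessions that never use feedback reveal what feedback is worth?

As a schematic example, suppose an operator logs scripted diagnostic sessions on a network with $n$ possible fault states. Two things can go wrong. First, the right repair may depend on the parity of $\log_2n$ link states. A session that omits one of these links then says nothing about the repair. Second, the repair may depend on which of $n$ loss rates a single link has, in a way that is invisible until that link has been probed about $n$ times. A useful log must therefore combine tools and must also repeat them. An adaptive agent seems to raise a third and larger difficulty. It may call $k$ different tools, each chosen from the noisy answers so far, and a log cannot contain all such paths.

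We show that, up to a quasi-polynomial factor, the first two difficulties are the only ones. If two specifications nearly agree on all scripts that repeat about $\log_2n$ tools, they nearly agree under every adaptive policy with the same budget. This holds even when the budget is too small to identify the specification. Our main contributions are the following, all for repeatable, unit-cost, memoryless tools.

- We prove that removing all feedback costs a factor of at most $n^{\lceil\log_2k\rceil}$ in distinguishing advantage. Also restricting to $\log_2n+O(\log\log n)$ distinct tools costs $(nk)^{O(\log n)}$ in total (Theorem 2).
- We show that the first factor is at most $n$ for deterministic tools but can be superlinear under noise (Proposition 4).
- We give a feedback-free log of quasi-polynomial size that evaluates all adaptive policies at once and estimates $G_{\mathrm{info}}$ (Theorem 5).
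- We show that its dependence on the menu size is nearly optimal among logs planned in advance, and that uniformly random logging can be exponentially worse (Theorem 6).

## 2 Related Work

Adaptivity gaps have been bounded for independent items with structured utilities (Gupta et al., 2017) and for asymptotic hypothesis testing (Naghshvar & Javidi, 2013). Anonymous (2027) bounds adaptive value at finite budgets through pairs of hypotheses that remain confusable. Our question involves cancellation among many hypotheses. Two mixtures can be nearly indistinguishable even when each pair of their components can be separated by one query.

The closest work concerns episodic latent bandits and reward-mixing decision processes, which contain our observation model. Kwon et al. (2022) learn a near-optimal policy from $\mathrm{poly}(m)+\mathrm{poly}(n,k)^{\min\{n,k\}}$ episodes, choosing a second stage of experiments after seeing a first. Kwon et al. (2023), building on Chen & Moitra (2019), show that close moments imply close transcript laws under all history-dependent policies. Their loss is exponential in $\min\{n,k\}$. Kwon et al. (2024) develop off-policy evaluation for general latent Markov decision processes, with guarantees aimed at constant $n$.

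Several ingredients of our proofs have precedents. The one-cut estimate in Lemma 7 is a form of the classical comparison between projective and injective tensor norms, which Lami et al. (2018) use for two-party data hiding. Removing dependencies one dyadic scale at a time resembles the depth reduction of Valiant (1977). Witnesses of logarithmic support appear in integer programming (Eisenbrand & Shmonin, 2006), identity testing (Forbes & Shpilka, 2013), and population recovery (Wigderson & Yehudayoff, 2012). We need a version that preserves total variation quantitatively under arbitrary noise and an exact budget. Our estimator is the minimum-distance method of Yatracos (1985).

## 3 Adaptive and Pre-Committed Advantage

We use the model of Anonymous (2027) with unit costs. A specification consists of a finite hypothesis set $H$, a prior $p$, a finite action set $\mathcal Y$, a utility $u(a,h)$, and a menu $\mathcal Q$ of $m$ tools. Tool $q$ returns a symbol from a finite alphabet $\mathcal Z$ with law $W_q(\cdot\mid h)$. Responses are conditionally independent given $h$ and the selected queries, including when a tool is repeated. With budget $k\ge1$, the optimal adaptive and pre-committed values are $V_{\mathrm{ad}}$ and $V_{\mathrm{na}}$, and $G_{\mathrm{info}}=V_{\mathrm{ad}}-V_{\mathrm{na}}$.

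A deterministic query policy is a tree of depth at most $k$. A *design* is a multiset of $k$ tools, viewed as a pre-committed policy. A transcript $\tau=((q_t,z_t))_t$ has likelihood vector $w_\tau\in\mathbb R^H$, given by
$$w_\tau(h)=\prod_tW_{q_t}(z_t\mid h).$$
Vectors in $\mathbb R^H$ are multiplied coordinatewise.

**Definition 1** (Advantage)**.** For signed weights $\sigma\in\mathbb R^H$, write $\sigma(f)=\sum_h\sigma_hf(h)$. The *advantage* of a deterministic query policy $\pi$ is
$$\|\sigma\|_\pi=\sum_{\text{leaves }\tau\text{ of }\pi}|\sigma(w_\tau)|.$$
Let $\|\sigma\|_{\mathrm{ad}}$ be its maximum over trees and $\|\sigma\|_{\mathrm{na}}$ its maximum over designs.

Appending a query to a leaf cannot lower the advantage, by the triangle inequality. Randomizing over trees cannot exceed the maximum. Early stopping and randomization are therefore covered.

The definition has two uses. First, given two specifications on the same menu, let $\sigma$ equal $p$ and $-p'$ on the disjoint union of their hypothesis sets. Then $\|\sigma\|_\pi$ is twice the total variation distance between their transcript laws under $\pi$.

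Second, suppose one specification has two actions, and put $\sigma_h=p(h)(u(1,h)-u(2,h))/2$. Let $\bar V$ be the value of a uniformly random action. Applying $\max\{x,y\}=(x+y)/2+|x-y|/2$ at each leaf gives
$$V_{\mathrm{ad}}=\bar V+\|\sigma\|_{\mathrm{ad}},\qquad V_{\mathrm{na}}=\bar V+\|\sigma\|_{\mathrm{na}}.\tag{1}$$

## 4 A Feedback-Removal Inequality

Let $\mathcal D_s$ be the set of designs with at most $s$ distinct tools. For $n\ge2$, define
$$s(n)=\max\{d\ge1:\ 2^{d-1}\le d^2n\}=\log_2n+2\log_2\log_2n+O(1).$$

**Theorem 2** (Feedback removal)**.** *Let $n\ge2$ and $|H|\le n$. For every menu of repeatable, unit-cost, memoryless tools, every budget $k$, and every $\sigma\in\mathbb R^H$,*
$$\|\sigma\|_{\mathrm{ad}}\le n^{\lceil\log_2k\rceil}\,\|\sigma\|_{\mathrm{na}}.\tag{2}$$
*Moreover, with $K(n,k)=(nk)^{c\log_2n}$ for an absolute constant $c$,*
$$\|\sigma\|_{\mathrm{ad}}\le K(n,k)\max_{D\in\mathcal D_{s(n)}}\|\sigma\|_D.\tag{3}$$

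Combining Equations 1 and 2 gives a gap certificate.

**Corollary 3** (Gap certificate)**.** *Every specification as in Theorem 2 that has two actions satisfies*
$$0\le G_{\mathrm{info}}\le\big(n^{\lceil\log_2k\rceil}-1\big)\,(V_{\mathrm{na}}-\bar V).$$

The proof (Appendix A) cuts a policy in the middle. Likelihood vectors have only $n$ coordinates, so one fixed continuation can replace all the others at a loss of $n$. The two halves no longer depend on each other and can run side by side, which halves the number of rounds. For Equation 3, we split a design in $n+1$ different ways. The same dimension bound forces two parts from different splits to work well together, and their union omits some tools.

**Relation to prior results.** Table 1 lists the earlier bounds known to us. Our factors do not depend on the menu size, the alphabet, the smallest weight, or any separation between hypotheses. When $k$ is polynomial in $n$, they are $2^{O(\log^2n)}$. Equation 3 uses long designs on few tools, and this is necessary. In the loss-rate example, a mixture can be hidden from every design with $o(n)$ queries, so low-order moments alone do not suffice (Appendix D).

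Table 1: Upper bounds on $\|\sigma\|_{\mathrm{ad}}/\|\sigma\|_{\mathrm{na}}$ for two mixtures with $n$ components in total and $b$ response symbols.

| line of work | factor |
|---|---|
| counting transcripts (Kwon et al., 2022) | $b^{k}$ |
| moment induction (Kwon et al., 2023) | $(4kb)^{\min\{k,\,n-1\}}$ |
| **this work** (Theorem 2) | $n^{\lceil\log_2k\rceil}\le n\,k^{\log_2n}$ |

**Deterministic and noisy channels.** One might expect a factor of $n$ to suffice, since a script can guess the hypothesis and follow the agent's path for that guess. This reasoning fails under noise. Let $\omega$ be the exponent of matrix multiplication, so that multiplying two $L\times L$ real matrices has tensor rank $L^{\omega+o(1)}$. It is known that $\omega<2.372$ (Alman et al., 2025), so $3/\omega>1.26$.

**Proposition 4** (Noise permits superlinear gains)**.** *For deterministic tools and $|H|\le n$, we have $\|\sigma\|_{\mathrm{ad}}\le n\|\sigma\|_{\mathrm{na}}$. For noisy tools and $k=3$, there are instances with $|H|=n\to\infty$ and*
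$$\|\sigma\|_{\mathrm{ad}}\ge n^{3/\omega-o(1)}\,\|\sigma\|_{\mathrm{na}}>0.$$

The proof is in Appendix B.

## 5 Auditing from a Static Log

Now suppose the auditor knows only $\mathcal Q$, $\mathcal Z$, $\mathcal Y$, $k$, and an upper bound $n\ge2$ on $|H|$. Utilities lie in $[0,1]$. In an *episode*, a fresh hypothesis $h\sim p$ is drawn and kept hidden. A policy makes at most $k$ queries and chooses an action $a$. The transcript, the action, and the score $u(a,h)$ are recorded.

A log is *static* if the policies for all its episodes are chosen before any data are seen. It is *feedback-free* if, in addition, each of these policies is a design followed by an action fixed in advance.

**Theorem 5** (Feedback-free audit)**.** *For $\varepsilon,\delta\in(0,1/2)$, there are an estimator and a feedback-free log of*
$$N\le m^{s(2n)+1}\,(nk)^{O(\log n)}\;\frac{|\mathcal Z||\mathcal Y|^4}{\varepsilon^2}\,\log\frac{|\mathcal Z||\mathcal Y|}{\varepsilon\delta}$$
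*episodes with the following guarantee. For every specification as in Section 3 with at most $n$ hypotheses and utilities in $[0,1]$, with probability at least $1-\delta$ the estimator returns a specification such that, simultaneously for all randomized adaptive policies with budget $k$,*

1. *the estimated and true transcript laws are within total variation distance $\varepsilon/2$, and*
2. *the estimated and true expected utilities differ by at most $\varepsilon/2$.*

*In particular, the estimated $G_{\mathrm{info}}$ is within $\varepsilon$ of the truth, and an optimal policy for the estimate is $\varepsilon$-optimal.*

The log runs every design in $\mathcal D_{s(2n)}$ with every action equally often. The estimator fits an $n$-hypothesis specification to these cells. Equation 3, applied to the difference between the fit and the truth, transfers the accuracy to all adaptive policies (Appendix C).

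The guarantee is uniform over policies, so it covers agents built after the log was collected and planners that optimize against the fit. It also separates the terms in the decomposition of Anonymous (2027). The opportunity $G_{\mathrm{info}}$ and a given agent's shortfall under each protocol can all be computed on the fitted specification.

## 6 Can a Smaller Log Suffice?

**Theorem 6** (Limits of static logs)**.** *Let $n\ge128$, $m\ge k+17$, and $0<\varepsilon\le1/24$. Suppose a static log of $N$ episodes estimates $G_{\mathrm{info}}$ to within $\varepsilon$, with probability at least $3/4$, on every specification with at most $n$ hypotheses, $m$ tools, $16$ response symbols, two actions, and 0–1 utility.*

*(a) If $k\ge2\log_2n$, then, even if the logged policies use feedback within each episode,*
$$N\ge\frac1{1152\,\varepsilon^2}\Big(\frac{m-17}{k}\Big)^{\lfloor\log_2n\rfloor-6}.$$

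*(b) If $k\ge n^2$ and every episode calls $k$ independent uniformly random tools, then*
$$N\ge\frac1{1152\,\varepsilon^2}\Big(\frac mk\Big)^{\lfloor n/64\rfloor-1}.$$

The proof is in Appendix D. Under the conditions of part (a), fix all parameters except $m$. The optimal exponent of $m$ then lies between $\lfloor\log_2n\rfloor-6$ and $\log_2n+2\log_2\log_2n+O(1)$. Logging interactive agents in place of scripts can improve it by at most an additive $O(\log\log n)$.

For a case in which all sizes are polynomially related, take $k=n^2$, $m=n^3$, and constant $\varepsilon\le1/24$. The best static log has $n^{\Theta(\log n)}$ episodes, while a log of uniformly random queries needs $n^{\Omega(n)}$.

## 7 Limitations and Conclusion

We do not determine the best factor in Equation 2. Our lower bound is polynomial and our upper bound is quasi-polynomial. The results are worst-case and statistical: the estimator uses exhaustive search, the sample bounds are large, and a bound on $|H|$ must be supplied. Theorem 6 does not apply to auditors who redesign their experiments between episodes.

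The proofs require repeatable tools whose calls can be reordered, so they do not cover tools that change the hidden state. The theorems assume unit costs. Appendix A extends Equation 2 to integer costs with a larger factor.

Within this model, the value of feedback can be measured without using feedback. Scripts that repeat about $\log_2n$ tools determine the behavior of every adaptive agent at a quasi-polynomial cost, and no static log avoids a cost of that kind.

## A Proof of the Feedback-Removal Inequality

Call a finite list $E=(e_x)_x$ of vectors in $\mathbb R^H$ an *experiment*. A policy gives the experiment formed by its leaf likelihoods. A *test* of $E$ is a vector $\sum_x\pm e_x$, for any choice of signs.

Suppose two policies have experiments $(e_x)$ and $(f_y)$. Run both on the same hypothesis, in any interleaving, with each ignoring the other's responses. By conditional independence, the combined policy $\pi$ has experiment $(e_xf_y)_{x,y}$. Hence any tests $f$ and $g$ of the two policies satisfy
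$$|\sigma(fg)|\le\sum_{x,y}|\sigma(e_xf_y)|=\|\sigma\|_\pi.\tag{4}$$

**Step 1: one cut costs a factor of $n$.**

**Lemma 7.** *Let $E=(e_x)_x$ be an experiment, and let $F^x=(f^x_y)_y$ be an experiment for each $x$. Put $T=\sum_{x,y}|\sigma(e_xf_y^x)|$. There are an index $x^\star$, a test $f$ of $E$, and a test $g$ of $F^{x^\star}$ with $\sigma(fg)\ge T/n$.*

*Proof.* For each $x$, choose the signs of a test $g_x$ of $F^x$ so that $\sigma(e_xg_x)=\sum_y|\sigma(e_xf^x_y)|$. The square matrix
$$M_{x,x'}=\sigma(e_xg_{x'})=\sum_{h\in H}\sigma_h\,e_x(h)\,g_{x'}(h)$$
has trace $T$ and rank at most $n$. It therefore has at most $n$ nonzero complex eigenvalues, counted with multiplicity, and one eigenvalue has modulus at least $T/n$. The spectral radius of a matrix is at most its largest absolute column sum. So some $x^\star$ satisfies $\sum_x|M_{x,x^\star}|\ge T/n$. Take $g=g_{x^\star}$, and form $f$ by giving $e_x$ the sign of $M_{x,x^\star}$. ∎

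**Step 2: one cut halves the number of rounds.** An *$r$-round policy* has batch sizes $k_1,\dots,k_r\ge0$, fixed in advance and summing to $k$. It chooses the tools in each batch from the responses to earlier batches. Let $N_r$ be the largest advantage of an $r$-round policy. Then $N_1=\|\sigma\|_{\mathrm{na}}$, and $N_r=\|\sigma\|_{\mathrm{ad}}$ for $r\ge k$.

Take a $2r$-round policy attaining $N_{2r}$. Let $E$ be the experiment of its first $r$ rounds. For each transcript $x$ of those rounds, let $F^x$ be the experiment of the last $r$ rounds, considered as a policy by itself. Then $T=N_{2r}$ in Lemma 7, which supplies $x^\star$, $f$, and $g$.

Run the first half and the fixed continuation $F^{x^\star}$ side by side. This is an $r$-round policy with batch sizes $k_i+k_{r+i}$, so it still makes $k$ queries. By Equation 4, its advantage is at least $N_{2r}/n$. Thus
$$N_{2r}\le nN_r.$$
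Applying this $\lceil\log_2k\rceil$ times proves Equation 2.

**Step 3: exchanging parts of a design removes tools.**

**Lemma 8.** *Let $D$ be a design with exactly $d$ distinct tools. Suppose there is a family of more than $dn$ subsets of $\{1,\dots,d-1\}$ such that $|S\setminus S'|\ge\Delta>0$ for every ordered pair of distinct members. Then some design $D'$ of the same size, with at most $d-\Delta$ distinct tools, satisfies $\|\sigma\|_{D'}\ge\|\sigma\|_D/n^2$.*

*Proof.* Label the tools of $D$ by $0,\dots,d-1$, so that tool $0$ has the largest multiplicity $\mu$. For a set $S$ in the family, let $\mu(S)\le(d-1)\mu$ be the total multiplicity of its tools. By the pigeonhole principle, there are an integer $j$ and distinct members $S_0,\dots,S_n$ with
$$j\mu\le\mu(S_i)<(j+1)\mu\qquad\text{for all }i.$$
Let $A_i$ consist of all copies of the tools in $S_i$, together with $(j+1)\mu-\mu(S_i)$ copies of tool $0$. This last number is at most $\mu$, so $A_i$ is a sub-multiset of $D$. Let $B_i$ be its complement in $D$.

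All the $A_i$ have the same size. Hence $B_i+A_{i'}$ has size $k$ for all $i,i'$. It uses only tools of $D$ and contains no tool from $S_i\setminus S_{i'}$. For $i\ne i'$, it therefore has at most $d-\Delta$ distinct tools.

Apply Lemma 7 to the split $D=A_i+B_i$, with every continuation equal to $B_i$. This gives tests $f_i$ of $A_i$ and $g_i$ of $B_i$ with $\sigma(g_if_i)\ge\|\sigma\|_D/n$.

The matrix $M_{i,i'}=\sigma(g_if_{i'})$ has order $n+1$ and rank at most $n$. It is singular, so it is not strictly diagonally dominant. Some row therefore has $\sum_{i'\ne i}|M_{i,i'}|\ge M_{i,i}$, and some $i'\neq i$ has $|M_{i,i'}|\ge\|\sigma\|_D/n^2$. By Equation 4, $D'=B_i+A_{i'}$ has the required advantage. ∎

**Step 4: few exchanges are needed.** We use two families in Lemma 8.

For large $d$, draw $dn+1$ independent uniform subsets of $\{1,\dots,d-1\}$. For each ordered pair, $|S\setminus S'|$ is binomial with parameters $d-1$ and $1/4$. By the Chernoff bound, it is below $(d-1)/8$ with probability at most $e^{-(d-1)/32}$. For a large absolute constant $c_0$ and all $d\ge c_0\log_2n$, we have $(dn+1)^2e^{-(d-1)/32}<1$. A family with $\Delta=(d-1)/8$ then exists, and one exchange multiplies $d-1$ by at most $7/8$.

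For any $d>s(n)$, take all subsets of size $\lfloor(d-1)/2\rfloor$. There are at least $2^{d-1}/d$ of them, which exceeds $dn$ by the definition of $s(n)$. This family has $\Delta=1$.

Start from a design attaining $\|\sigma\|_{\mathrm{na}}$, which has $d\le k$. At most $O(\log(2k))$ exchanges of the first kind bring $d$ below $c_0\log_2n$. At most $c_0\log_2n$ exchanges of the second kind then bring it to $s(n)$ or below. Each costs a factor of $n^2$, so
$$\|\sigma\|_{\mathrm{na}}\le n^{O(\log(nk))}\max_{D\in\mathcal D_{s(n)}}\|\sigma\|_D.$$
Since $n^{\log_2(nk)}=(nk)^{\log_2n}$, combining this with Equation 2 proves Equation 3. ∎

**Integer costs.** Suppose tools have positive integer costs and every branch must cost at most an integer $B\ge1$. In Step 2, allow variable batch sizes and group the transcripts of the first $r$ rounds by their cost $a\in\{0,\dots,B\}$. One group carries at least a $1/(B+1)$ share of the advantage. Apply Lemma 7 to that group. Its transcripts are leaves of the policy that follows the first $r$ rounds but stops before its cost would exceed $a$. Their continuations cost at most $B-a$, so the side-by-side policy is feasible. Equation 2 therefore holds with the factor $(n(B+1))^{\lceil\log_2B\rceil}$.

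## B Proof of Proposition 4

With deterministic tools, each hypothesis reaches one leaf, so at most $n$ leaves have $w_\tau\ne0$. Each leaf is also an outcome of the design formed by the queries on its path. Hence $|\sigma(w_\tau)|\le\|\sigma\|_{\mathrm{na}}$, which gives the first claim.

For the second, we use a property of the matrix multiplication tensor related to the trapezoid-freeness studied by Pratt (2024). Take a real decomposition
$$\operatorname{tr}(XYZ)=\sum_{r=1}^R\alpha_r(X)\,\beta_r(Y)\,\gamma_r(Z)$$
into linear forms on $L\times L$ matrices, with $R=L^{\omega+o(1)}$. Let $H=\{1,\dots,R\}\times\{\pm1\}^3$, so that $n=8R$. Put $\sigma_{(r,x)}=x_1x_2x_3/(8R)$.

Write $E_{ij}$ for the matrix units, and choose $\theta>0$ small enough that all means below lie in $[-1,1]$. There are three types of tool.

- Tool $A$ returns a uniform pair $(i,j)$ and a sign with mean $\theta x_1\alpha_r(E_{ij})$.
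- Tool $B_{j'}$ returns a uniform index $t$ and a sign with mean $\theta x_2\beta_r(E_{j't})$.
- Tool $C_{t',i'}$ returns a sign with mean $\theta x_3\gamma_r(E_{t'i'})$.

If a transcript omits a type, summing over the corresponding coordinate of $x$ gives $\sigma(w_\tau)=0$. Otherwise it contains exactly one tool of each type. Summing over $x$ and then over $r$ gives
$$|\sigma(w_\tau)|=\frac{\theta^3}{8RL^3}\operatorname{tr}(E_{ij}E_{j't}E_{t'i'})=\frac{\theta^3}{8RL^3}\,\mathbf 1\{(i,j,t)=(i',j',t')\}$$
for each of the eight patterns of returned signs.

A design fixes $(i',j',t')$, so only one triple $(i,j,t)$ contributes, and $\|\sigma\|_{\mathrm{na}}=\theta^3/(RL^3)$. An adaptive policy can call $A$, then $B_j$, then $C_{t,i}$. All $L^3$ triples then contribute. The ratio is at least $L^3=n^{3/\omega-o(1)}$. ∎

## C Proof of the Feedback-Free Audit

Put $K=K(2n,k)$, $s=s(2n)$, and $\eta=\varepsilon/(20|\mathcal Y|K)$. Add hypotheses of prior zero so that $|H|=n$. The estimator replaces each score by a random bit with that mean. A *cell* is a pair $(D,a)\in\mathcal D_s\times\mathcal Y$, and its outcome consists of the responses and this bit.

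**Step 1: a finite set of candidates.** Let $R=\lceil(n+k|\mathcal Z|+1)/\eta\rceil$. Let $\Theta$ be the set of $n$-hypothesis specifications whose probabilities and utilities are multiples of $1/R$. Then
$$\ln|\Theta|\le n(1+m|\mathcal Z|+|\mathcal Y|)\ln(R+1).$$
Rounding a distribution on $j$ points to this grid costs at most $j/R$ in total variation. By coupling the hypothesis, the $k$ responses, and the bit, we see that some $\theta^\circ\in\Theta$ is within total variation distance $\eta$ of the truth in every cell.

**Step 2: fitting the cells.** Run each cell
$$N_0=\Big\lceil\frac1{2\eta^2}\ln\frac{2|\mathcal D_s||\mathcal Y||\Theta|^2}{\delta}\Big\rceil$$
times. For each cell and each ordered pair $\theta,\theta'\in\Theta$, consider the set of outcomes that are more likely under $\theta$ than under $\theta'$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all these sets have empirical frequency within $\eta$ of their true probability. Assume this event.

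The estimator returns any $\hat\theta\in\Theta$ whose probabilities for all these sets are within $2\eta$ of the empirical frequencies. One exists, since $\theta^\circ$ qualifies. In each cell, the set belonging to $(\hat\theta,\theta^\circ)$ attains their total variation distance, which is therefore at most $4\eta$. Hence $\hat\theta$ is within $5\eta$ of the truth in every cell.

**Step 3: transfer to adaptive policies.** Work on the disjoint union of the true and estimated hypothesis sets, which has $2n$ elements. For each action $a$, let $\sigma^a$ equal $p(h)u(a,h)$ on true hypotheses and $-\hat p(h)\hat u(a,h)$ on estimated ones. For a transcript $\tau$ of a design $D$, the number $\sigma^a(w_\tau)$ is the difference between the two probabilities of the outcome $(\tau,1)$ in cell $(D,a)$. Thus $\|\sigma^a\|_D\le10\eta$ for all $D\in\mathcal D_s$, and Equation 3 gives $\|\sigma^a\|_{\mathrm{ad}}\le10K\eta$.

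For a deterministic policy that takes action $a(\tau)$ at leaf $\tau$, the error in expected utility is
$$\Big|\sum_\tau\sigma^{a(\tau)}(w_\tau)\Big|\le\sum_{a\in\mathcal Y}\|\sigma^a\|_{\mathrm{ad}}\le10|\mathcal Y|K\eta=\frac\varepsilon2.$$
The same argument with weights $p$ and $-\hat p$ bounds the distance between transcript laws by $5K\eta\le\varepsilon/2$. Averaging extends both bounds to randomized policies.

Maximizing over each policy class shows that $V_{\mathrm{ad}}$ and $V_{\mathrm{na}}$ are each estimated to within $\varepsilon/2$. This gives the two final claims.

**Step 4: size of the log.** A design in $\mathcal D_s$ is described by $s$ pairs of a tool and a multiplicity, so $|\mathcal D_s|\le m^s(k+1)^s$. Both $(k+1)^s$ and $K$ are $(nk)^{O(\log n)}$. Substituting into $N=|\mathcal D_s||\mathcal Y|N_0$ proves Theorem 5. ∎

## D Proof of the Lower Bounds

**Step 1: a task with a locked gap.** A *lock* consists of a random state $\xi$, a sign $\lambda=\lambda(\xi)$, and $m-17$ tools whose channels depend only on $\xi$. We require two properties.

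1. Some $k/2-1$ or fewer calls predict $\lambda$ with error probability at most $1/4$.
2. There is a set of transcripts, called *covering*, such that $\mathbb E[\lambda\mid\tau]=0$ for every other transcript.

Add an independent uniform sign $v$ and an independent uniform location $J\in\{1,\dots,16\}$. One of the remaining 17 tools reports $J$. The others probe the 16 locations. A probe of location $J$ reports $v$ with probability $2/k$. In all other cases a probe returns a blank.

Finally, add a label $y\in\{\pm1\}$, which no tool reads, with
$$\Pr(y=v\lambda\mid\xi,v,J)=\tfrac12+\eta.$$
The hypothesis is $(\xi,v,J,y)$, so there are 64 hypotheses per lock state. The actions are $\pm1$, and the utility is $\mathbf 1\{a=y\}$. The likelihood factors between $\xi$ and $(v,J)$. Therefore the conditional mean score is
$$\tfrac12+\eta\,a\,\mathbb E[v\mid\tau]\,\mathbb E[\lambda\mid\tau].\tag{5}$$

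For $\eta=0$, we have $G_{\mathrm{info}}=0$. Now take $\eta=12\varepsilon\le1/2$. A design sees $v$ with probability at most $k\cdot\frac1{16}\cdot\frac2k=\frac18$, and otherwise $\mathbb E[v\mid\tau]=0$. Hence $V_{\mathrm{na}}\le1/2+\eta/8$.

An adaptive policy can predict $\lambda$, read $J$, and probe that location at least $k/2$ times. It sees $v$ with probability at least $1-1/e$, independently of whether its prediction is correct. Hence $V_{\mathrm{ad}}\ge1/2+\eta(1-1/e)/2$, and
$$G_{\mathrm{info}}>\eta/6=2\varepsilon.$$

**Step 2: many episodes must be covering.** A successful estimator distinguishes $\eta=0$ from $\eta=12\varepsilon$ with probability at least $3/4$ in each case. The two laws of the log are then at total variation distance at least $1/2$. By Pinsker's inequality, their Kullback–Leibler divergence is at least $1/2$.

The laws of transcripts and actions do not depend on $\eta$. By Equation 5, the score of a non-covering episode contributes no divergence. The score of a covering episode contributes at most $4\eta^2$, because $\mathrm{KL}(\mathrm{Ber}(\frac12+x)\,\|\,\mathrm{Ber}(\frac12))\le4x^2$. By the chain rule,
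$$\mathbb E[\text{number of covering episodes}]\ge\frac1{8\eta^2}=\frac1{1152\,\varepsilon^2}.\tag{6}$$

**Step 3: a parity lock proves part (a).** Let $\ell=\lfloor\log_2n\rfloor-6$, so that $1\le\ell\le k/2-1$. Let $\xi$ consist of $\ell$ independent uniform signs, and let $\lambda$ be their product. A set $S$ of $\ell$ lock tools reports these signs, one each, and the other lock tools return a blank. Call a transcript covering if it includes every tool in $S$. Both lock properties hold, and there are $64\cdot2^\ell\le n$ hypotheses.

Choose $S$ uniformly at random. Since the log is static, its policies are independent of $S$. Given any history within one episode, the members of $S$ not yet found are uniformly placed among the lock tools not yet called. The episode is therefore covering with probability at most
$$\binom k\ell\Big/\binom{m-17}\ell\le\Big(\frac k{m-17}\Big)^\ell.$$
For some fixed $S$, the expected number of covering episodes is at most $N$ times this bound. Equation 6 gives part (a).

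**Step 4: a loss-rate lock proves part (b).** Let $d=\lfloor n/64\rfloor-1\ge1$. Let $\xi$ be binomial with parameters $d$ and $1/2$, and let $\lambda=(-1)^\xi$. One lock tool returns a bit with mean $\xi/d$, and the others return a blank. There are $64(d+1)\le n$ hypotheses.

By Hoeffding's inequality, $5d^2\le k/2-1$ calls recover $\xi$ with error probability at most $2e^{-5/2}<1/4$. After fewer than $d$ calls to this tool, its likelihood is a polynomial $P(\xi)$ of degree below $d$. The $d$-th finite difference of $P$ vanishes:
$$\sum_{i=0}^d(-1)^i\binom diP(i)=0.$$
Hence $\mathbb E[\lambda\mid\tau]=0$, and we may define the covering transcripts to be those with at least $d$ such calls.

With $k$ independent uniform tools, an episode is covering with probability at most $\binom kdm^{-d}\le(k/m)^d$. Equation 6 gives part (b). ∎
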